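# The Trade-off Between Specifications and Convex Programs in Rank-Constrained Feasibility Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **An $n\times n$ positive semidefinite (PSD) matrix of rank at most $k<n/2$ has $d=nk-k(k-1)/2$ degrees of freedom. It is known that about $2d$ generic linear specifications allow every rank-$k$ PSD matrix to be recovered by some finite list of convex programs. We study how the length $q$ of such a list trades against the number $m$ of specifications, when all PSD matrices of rank at most $k$ must be recovered and the objectives are arbitrary real-valued convex functions. If $n-k$ is a power of two, every choice of specifications and objectives satisfies $m+q\ge 2d-k^2+1$. Conversely, for generic specifications and $m\le 2d-k^2$, a list of length $2d-k^2+1-m$ exists if $m\ge 3d/2$, and also if $m\ge(1+\varepsilon)d$, $k=n^{o(1)}$ and $n$ is large. Where both results apply, each removed specification costs exactly one convex program. Even $d+1$ generic specifications require at most $d^2$ programs. The programs can be written as semidefinite programs, but no polynomial bound on their size is claimed.**

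## I. Introduction

Suppose that a PSD matrix $\mathbf X$ of order $n$ and rank at most $k$ is observed through the numbers

$$\langle \mathbf M_i,\mathbf X\rangle=y_i,\qquad i=1,\dots,m, \tag{1}$$

where the symmetric matrices $\mathbf M_i$ are known. We wish to prepare a list of convex programs, before seeing $\mathbf y$, so that every such $\mathbf X$ is the unique solution of at least one of them.

Ashraphijuo, Madani and Lavaei [1] proved that a finite list of semidefinite programs (SDPs) with linear objectives recovers all rank-$k$ PSD matrices when the $\mathbf M_i$ are generic and $m>k(2n-k)$. This is about twice the number of degrees of freedom. With fewer specifications their guarantee is local. Molybog and Lavaei [2] later bounded the number of relaxations that suffice for generic instances. It is natural to ask what the doubling accomplishes, and how many programs must be added when specifications are taken away. We give a lower bound when $n-k$ is a power of two, and a matching upper bound for generic specifications. For fixed rank and large $n$, the upper bound covers almost the entire interval between the number of degrees of freedom and its double.

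Earlier sharp counts concern injectivity, which is necessary for a list of length one [3]–[7]. Xu [4] showed that $2nk-k(2k-1)$ generic specifications distinguish all symmetric matrices of rank at most $k$. Following the odd-degree method of [5], he also gave this number as a lower bound when $n-k$ is a power of two. That bound does not cover PSD matrices, because the kernel element it produces may have the wrong inertia. Topological bounds for rank one appear in [6], [7]. The design of a single convex objective is studied in [8], [9].

Below the injectivity threshold, several matrices can share their specifications. As $\mathbf y$ varies, these matrices exchange places, merge and disappear. The main work of this paper is to divide them among as few continuous inverses as the lower bound permits. Counting continuous branches is in the spirit of Smale [11], and realizing a continuous map by convex optimization is in the spirit of [10]. We also use a transversality argument of Mather [12] and the moment relaxations of Lasserre [13].

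### A. Notations

$\mathbb S_n$ is the space of real symmetric matrices of order $n$, and $\mathcal R_{n,k}$ is the set of its PSD members of rank at most $k$. Norms of vectors and matrices are Euclidean and Frobenius norms. The positive and negative parts of $\mathbf H\in\mathbb S_n$ are $\mathbf H_+$ and $\mathbf H_-$, so that $\mathbf H=\mathbf H_+-\mathbf H_-$. The closure of a set $A$ is $\overline A$. The symmetric matrices of rank $j$ form a manifold of dimension $d(n,j)=nj-j(j-1)/2$. Throughout, $1\le k<n/2$ and

$$d\triangleq d(n,k),\qquad d_2\triangleq d(n,2k)=2d-k^2 .$$

Standard facts on semialgebraic sets are taken from [14].

## II. Problem Statement and Preliminaries

Let $\mathcal F(\mathbf X)=[\langle\mathbf M_i,\mathbf X\rangle]_{i=1}^m$. The feasibility problem is

$$\text{find }\ \mathbf X\in\mathcal R_{n,k}\quad\text{subject to}\quad \mathcal F(\mathbf X)=\mathbf y. \tag{2}$$

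Unlike [1], we include the matrices of rank less than $k$.

*Definition 1:* A convex function $f:\mathbb S_n\to\mathbb R$ **recovers** $\mathbf X$ if, for $\mathbf y=\mathcal F(\mathbf X)$, the matrix $\mathbf X$ is the unique solution of

$$\underset{\mathbf Z\in\mathbb S_n}{\text{minimize}}\ \ f(\mathbf Z)\quad\text{subject to}\quad\mathcal F(\mathbf Z)=\mathbf y,\quad \mathbf Z\succeq0. \tag{3}$$

Let $q(\mathcal F)$ be the least number of convex functions such that every member of $\mathcal R_{n,k}$ is recovered by one of them. The functions may depend on $\mathcal F$, but not on $\mathbf y$.

The programs of [1] are those with linear $f$. We call $f$ **SDP-representable** if its epigraph is a projection of a spectrahedron. In that case (3) is an SDP with auxiliary variables.

*Definition 2:* A statement holds for **generic** $\mathcal F$ if it holds on an open dense set of tuples $(\mathbf M_1,\dots,\mathbf M_m)$.

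For $m>d$, set

$$e\triangleq m-d,\qquad r\triangleq\Big\lfloor\frac{m-1}{e}\Big\rfloor .$$

The sharp upper bound requires

$$r\le2\qquad\text{or}\qquad e\ge r^2(k+1)^{r-1}. \tag{4}$$

The first alternative is equivalent to $m\ge3d/2$. If $m\ge(1+\varepsilon)d$, then $r\le1+1/\varepsilon$ and $e\ge\varepsilon n$. Hence, for fixed $\varepsilon>0$ and $k=n^{o(1)}$, condition (4) holds for all $m\ge(1+\varepsilon)d$ once $n$ is large.

The contributions are as follows:

1) If $n-k$ is a power of two, then $m+q(\mathcal F)\ge d_2+1$ for every $\mathcal F$.
2) For every $n$ and generic $\mathcal F$, the reverse inequality holds if $d<m\le d_2$ and (4) is satisfied. Without (4), $q(\mathcal F)\le d^2$ for generic $\mathcal F$ and every $m>d$.

## III. Main Results

The first theorem applies to all specifications, however they are designed.

**Theorem 1:** If $n-k$ is a power of two, then every $\mathcal F$ satisfies

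$$m+q(\mathcal F)\ge d_2+1 .$$

If $k=1$ and $n$ is arbitrary, then $m+q(\mathcal F)\ge 2n-O(\log n)$. Both bounds remain valid if the objectives are arbitrary continuous functions and the rank constraint is retained in (3).

*Proof:* See Section IV. ∎

Thus a tighter relaxation of the constraints cannot shorten the list below this bound. The next theorem constructs short lists.

**Theorem 2:** Let $m>d$ and let $\mathcal F$ be generic.

a) If (4) holds, then $q(\mathcal F)\le\max\{1,\ d_2+1-m\}$.

b) In all cases, $q(\mathcal F)\le dr\le d^2$.

Both bounds are achieved with SDP-representable objectives.

*Proof:* See Section IV. ∎

Theorem 2 counts programs. Their sizes come from degree bounds for the Positivstellensatz, and the theorem does not give a polynomial-time algorithm. Example 2 shows that linear objectives cannot be used in general.

**Theorem 3:** Suppose that $n-k$ is a power of two, $d<m\le d_2$, and (4) holds. For generic $\mathcal F$,

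$$\boxed{\,m+q(\mathcal F)=2nk-k(2k-1)+1.\,} \tag{5}$$

If also $m\ge3d/2$, then at least $d_2-m$ programs are needed even when the list is only required to recover one solution of (2) for each feasible $\mathbf y$.

*Proof:* See Section IV. ∎

In the setting of Theorem 3, specifications and convex programs are exchanged one for one, and no special design does better than a generic one.

## IV. Proofs

The lower bound rests on a Borsuk–Ulam property of differences of PSD matrices. Let $W$ be the set of unit-norm matrices in $\mathbb S_n$ with at most $k$ positive and at most $k$ negative eigenvalues.

**Lemma 1:** If $n-k$ is a power of two and $M<d_2$, every continuous odd map $W\to\mathbb R^M$ has a zero.

*Proof:* Put $c=n-2k\ge1$. The complex symmetric matrices of rank at most $2k$ form a projective variety of dimension $d_2-1$. By [15], its degree is

$$\Delta=\prod_{i=0}^{c-1}\frac{\binom{n+i}{c-i}}{\binom{2i+1}{i}}=\prod_{1\le i\le j\le c}\frac{2k+i+j-1}{i+j-1}.$$

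The second form follows by expanding the binomials and using $\prod_{i<c}(2i)!(2i+1)!=\prod_{i<c}i!(c+i)!$. The substitution $(i,j)\mapsto(c+1-j,c+1-i)$ turns the numerators into $2(n-k)-(i+j-1)$. Since $2(n-k)$ is a power of two exceeding $i+j-1$, each numerator now has the same 2-adic valuation as its denominator. So $\Delta$ is odd, as stated in [4].

Suppose that an odd map has no zero. By appending zero components, assume $M=d_2-1$. Approximate the map uniformly by a polynomial map, take the odd part, and multiply its terms by powers of $\|\mathbf H\|^2$. This gives a homogeneous polynomial map $P$ of odd degree $b$ with no zero on $W$. By Bertini's theorem, after a small real perturbation $P$ has exactly $\Delta b^M$ zeros on the complex variety, all transversal and of rank $2k$. An odd number of them are real.

Let $W_p$ be the $M$-dimensional manifold of unit-norm real matrices with $p$ positive and $2k-p$ negative eigenvalues. Let $N_p$ count the zeros of $P$ on $W_p$. Each real projective zero gives two unit-norm matrices, so

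$$\sum_{p=0}^{2k}N_p\equiv2\pmod 4,\qquad N_p=N_{2k-p}. \tag{6}$$

We claim that every $N_p$ is even. The set $\overline{W_p}\setminus W_p$ consists of matrices of rank less than $2k$. Its dimension is at most $M-(n-2k+1)\le M-2$, and $P$ does not vanish on it. Choose a unit vector $\mathbf v$ outside its image under $P/\|P\|$ that is also a regular value of $P/\|P\|$ on $W_p\setminus P^{-1}(0)$. The preimage in $W_p$ of the ray $\{t\mathbf v:t\ge0\}$ is a compact one-dimensional manifold whose boundary consists of the $N_p$ zeros. This proves the claim.

Now (6) gives $N_k\equiv2\pmod4$. This is a contradiction, since $W_k\subset W$. ∎

We turn to the upper bound and assume $m>d$. The following dimension count will be used repeatedly.

(D) Suppose that each point of a semialgebraic set of dimension at most $w$ imposes a condition of codimension at least $c$ on a parameter, and that these conditions form a semialgebraic family. For a generic parameter, the points whose condition holds form a set of dimension at most $w-c$. The set is empty if $w<c$.

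Let $\mathcal G_\rho$ be the closure, in the Grassmannian, of the set of $\rho$-dimensional subspaces of $\mathbb S_n$ spanned by members of $\mathcal R_{n,k}$. It is semialgebraic, and $\dim\mathcal G_\rho\le\rho(d-1)$.

**Lemma 2:** A generic $\mathcal F$ has the following properties.

i) No nonzero complex symmetric matrix of rank at most $k$ is annihilated by $\mathcal F$.

ii) The unit-norm matrices of rank at most $2k$ in $\ker\mathcal F$ form a set of dimension at most $d_2-m-1$.

iii) The set $\{\mathcal V\in\mathcal G_\rho:\dim\mathcal F(\mathcal V)\le1\}$ has dimension at most $m-1-\rho e$. In particular, it is empty for $\rho>r$.

iv) Problem (2) has at most $r$ solutions for every $\mathbf y$.

*Proof:* Part i) holds because the complex cone in question has dimension $d<m$. Parts ii) and iii) follow from (D), with $c=m$ and $c=(\rho-1)(m-1)$, respectively.

For iv) we use Mather's argument [12]. The set of $\mathcal F$ violating iv) is semialgebraic, so it suffices to show that its interior is empty. Otherwise, on some open set of maps satisfying i), there are distinct nonzero matrices $\mathbf X_1,\dots,\mathbf X_{r+1}\in\mathcal R_{n,k}$ with a common image $\mathbf y\neq0$ that have constant ranks and depend smoothly on $\mathcal F$. Let $\mathcal T_a$ be the tangent space at $\mathbf X_a$ to the matrices of the same rank, and define

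$$\mathcal U=\Big\{(\mathbf u_1,\dots,\mathbf u_{r+1}):\ \mathbf u_a\perp\mathcal F(\mathcal T_a),\ \ \sum_a\mathbf u_a=0\Big\}.$$

Since $\mathbf X_a\in\mathcal T_a$, every $\mathbf u_a$ is orthogonal to $\mathbf y$. Hence $\dim\mathcal U\ge(r+1)e-(m-1)>0$.

Differentiating in a direction $\dot{\mathcal F}$ shows that $\dot{\mathcal F}(\mathbf X_a)+\mathcal F(\dot{\mathbf X}_a)$ does not depend on $a$. Therefore $\sum_a\mathbf u_a^{\mathrm T}\dot{\mathcal F}(\mathbf X_a)=0$ for every $\dot{\mathcal F}$ and every $(\mathbf u_a)\in\mathcal U$. Equivalently, $(g(\mathbf X_a)\mathbf u_a)\in\mathcal U$ for every linear functional $g$. By iteration, the same holds for every polynomial $g$. A polynomial that vanishes at all but one of the $\mathbf X_a$ shows that the remaining $\mathbf u_a$ is zero. Thus $\mathcal U=0$, a contradiction. ∎

Fix $\mathcal F$ as in Lemma 2 and put

$$K=\{\mathbf X\in\mathcal R_{n,k}:\|\mathcal F(\mathbf X)\|=1\},\qquad Y=\mathcal F(K),\qquad K_{\mathbf y}=K\cap\mathcal F^{-1}(\mathbf y).$$

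By i), $K$ is compact and meets every ray of $\mathcal R_{n,k}$.

*Definition 3:* A semialgebraic set $A\subseteq K$ is a **branch** if $\mathbf X\in A$, $\mathbf X'\in\overline A$ and $\mathcal F(\mathbf X)=\mathcal F(\mathbf X')$ imply $\mathbf X=\mathbf X'$.

**Lemma 3:** For each branch $A$, one SDP-representable convex function recovers all nonnegative multiples of members of $A$.

*Proof:* Write $\overline A$ as a finite union of sets $B_\alpha$, each defined by finitely many nonstrict polynomial inequalities. Include among these inequalities $\pm(\|\mathcal F(\mathbf X)\|^2-1)\ge0$ and a bound $R^2-\|\mathbf X\|^2\ge0$.

For an integer $t$ chosen below, consider the linear functionals $\Lambda$ on polynomials in $\mathbf X$ of degree at most $2t$ with the following property: $\Lambda$ is nonnegative on every product of a square and defining polynomials of $B_\alpha$ that has degree at most $2t$. These functionals form a spectrahedral cone $\mathcal P_\alpha$. Applying $\Lambda$ entrywise, set

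$$C_\alpha=\{\Lambda(\mathbf X):\Lambda\in\mathcal P_\alpha,\ \Lambda(1)=1\}.$$

This set contains $B_\alpha$. It is compact because the bound $R$ controls all moments, and $\|\mathcal F\|\le1$ on it by the Cauchy–Schwarz inequality.

Let $\mathbf X_0\in A$ and $\mathbf y=\mathcal F(\mathbf X_0)$. Each entry $\xi$ of $\mathbf X-\mathbf X_0$ vanishes on $B_\alpha\cap\mathcal F^{-1}(\mathbf y)$. The Positivstellensatz gives an identity

$$\xi^{2\nu}+\sigma+\sum_i h_i\cdot(\langle\mathbf M_i,\mathbf X\rangle-y_i)=0, \tag{7}$$

where $\nu\ge1$ and $\sigma$ is a sum of products of the above kind. The degrees of all terms can be bounded using only the number of variables and the number and degrees of the given polynomials [18]. Choose $t$ above this bound, which does not depend on $\mathbf X_0$.

Suppose that $\Lambda(\mathbf X)\in C_\alpha$ has image $\mathbf y$. Then $\Lambda(\|\mathcal F(\mathbf X)-\mathbf y\|^2)=0$, so $\Lambda$ annihilates the last sum in (7) by Cauchy–Schwarz. Thus $\Lambda(\xi^{2\nu})=0$. The inequalities $\Lambda(\xi^{2j-2})^2\le\Lambda(\xi^{2j})\Lambda(\xi^{2j-4})$ lead to $\Lambda(\xi^2)=0$ and then $\Lambda(\xi)=0$. Hence $\Lambda(\mathbf X)=\mathbf X_0$.

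Let $C$ be the convex hull of the sets $C_\alpha$ and a closed ball of radius $\tau$ about zero on which $\|\mathcal F\|<1$. Its gauge

$$f(\mathbf Z)=\min_{\Lambda_\alpha\in\mathcal P_\alpha}\Big\{\sum_\alpha\Lambda_\alpha(1)+\tau^{-1}\Big\|\mathbf Z-\sum_\alpha\Lambda_\alpha(\mathbf X)\Big\|\Big\}$$

is finite, positive away from zero, and SDP-representable. Since $\mathbf y$ is an extreme point of the unit ball, the preceding paragraph gives $C\cap\mathcal F^{-1}(\mathbf y)=\{\mathbf X_0\}$. So $f$ recovers $\mathbf X_0$, and homogeneity completes the proof. ∎

It remains to cover $K$ by few branches. We first control how solutions merge.

*Definition 4:* A subspace $\mathcal V\in\bigcup_\rho\mathcal G_\rho$ is **admissible at** $\mathbf y\in Y$ if $K_{\mathbf y}\subset\mathcal V$ and $\mathcal F(\mathcal V)=\mathbb R\mathbf y$.

The span of $K_{\mathbf y}$ is admissible, and every admissible subspace has dimension at most $r$. If $\mathcal V\in\mathcal G_\rho$ and $\mathbf X\in K\setminus\mathcal V$, then $\mathcal V+\mathbb R\mathbf X\in\mathcal G_{\rho+1}$. This gives the following limit property.

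(L) If $\mathcal V_\nu$ is admissible at $\mathbf y_\nu$ and $\mathbf y_\nu\to\mathbf y$, then a subsequence converges to some $\mathcal V_\infty$, and $\mathcal V_\infty+\operatorname{span}K_{\mathbf y}$ is admissible at $\mathbf y$.

Set $Y^0=Y$. Let $Y^{i+1}$ consist of the images of the common limits of sequences $\mathbf X_\nu\ne\mathbf X'_\nu$ in $K$ with $\mathcal F(\mathbf X_\nu)=\mathcal F(\mathbf X'_\nu)\in Y^i$. These sets are closed, semialgebraic and decreasing. Put $h=(k+1)^{r-1}$.

**Lemma 4:** $Y^h$ is empty.

*Proof:* Let $\mathcal V$ be admissible at $\mathbf y$. The minors of order $k+1$ define a subscheme of the affine space $\{\mathbf Z\in\mathcal V\otimes\mathbb C:\mathcal F(\mathbf Z)=\mathbf y\}$. The subscheme is finite, because a point at infinity would violate Lemma 2 i). The affine space has dimension at most $r-1$. Bézout's theorem, applied to generic combinations of the minors, bounds the length of the subscheme by $h$. Write $\mu(\mathbf X)\ge1$ for its local length at $\mathbf X\in K_{\mathbf y}$, and define

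$$\operatorname{ex}(\mathcal V,\mathbf y)=\sum_{\mathbf X\in K_{\mathbf y}}(\mu(\mathbf X)-1)\le h-1 .$$

We show by induction that every $\mathbf y\in Y^i$ has an admissible subspace with $\operatorname{ex}\ge i$. The case $i=0$ is clear.

For $\mathbf y\in Y^{i+1}$, choose $\mathbf y_\nu\to\mathbf y$ in $Y^i$ along which two solutions merge, and admissible $\mathcal V_\nu$ with $\operatorname{ex}(\mathcal V_\nu,\mathbf y_\nu)\ge i$. Pass to a subsequence on which the subspaces and all the solutions converge, with constant local lengths. By upper semicontinuity of length, the local length at each limit point is at least the sum of those converging to it. Enlarging the limit subspace as in (L) cannot decrease local lengths. There are fewer limit points than points in $K_{\mathbf y_\nu}$, so the resulting subspace has $\operatorname{ex}\ge i+1$. ∎

Call $\mathbf y$ **crowded** if $|K_{\mathbf y}|\ge3$, or if $|K_{\mathbf y}|=2$ and $\mathbf y\in Y^1$.

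**Lemma 5:** At a crowded point, every admissible subspace lies in an admissible subspace of dimension at least three. In particular, there are no crowded points if $r\le2$.

*Proof:* An admissible subspace of dimension at most two must equal $\operatorname{span}K_{\mathbf y}$. It therefore suffices to find one admissible subspace of dimension at least three.

Three distinct, linearly dependent members of $K_{\mathbf y}$ would be collinear. The range of the middle one would contain the ranges of the other two. Their difference would have rank at most $k$, contrary to Lemma 2 i). This settles the case $|K_{\mathbf y}|\ge3$.

Now let $K_{\mathbf y}=\{\mathbf X_0,\mathbf X_1\}$, and let $\mathbf X_\nu\neq\mathbf X'_\nu$ have equal images and converge to $\mathbf X_0$. We may assume that their normalized differences converge to some $\mathbf H\in\ker\mathcal F$. The span of $\mathbf X_0,\mathbf H,\mathbf X_1$ is admissible. Suppose that it has dimension two, so that $\mathbf H$ is proportional to $\mathbf X_1-\mathbf X_0$.

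Let $k_0=\operatorname{rank}\mathbf X_0$. With respect to the range of $\mathbf X_0$ and its orthogonal complement, nearby members of $K$ have the form

$$\begin{bmatrix}\mathbf A&\mathbf B\\ \mathbf B^{\mathrm T}&\mathbf B^{\mathrm T}\mathbf A^{-1}\mathbf B+\mathbf S\end{bmatrix},\qquad\mathbf S\succeq0,\quad\operatorname{rank}\mathbf S\le k-k_0 .$$

The derivative of $\mathbf B^{\mathrm T}\mathbf A^{-1}\mathbf B$ vanishes at $\mathbf B=0$. The lower right block of $\mathbf H$ is therefore a limit of multiples of $\mathbf S_\nu-\mathbf S'_\nu$, and has at most $k-k_0$ eigenvalues of each sign. Hence the lower right block of the PSD matrix $\mathbf X_1$ has rank at most $k-k_0$. The ranges of $\mathbf X_0$ and $\mathbf X_1$ together span at most $k$ dimensions, which again contradicts Lemma 2 i). ∎

For the next two lemmas, assume (4) and $m<d_2$, and put

$$q=d_2+1-m=d-e-k^2+1\ge2 .$$

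Choose generic linear functionals $g_1,\dots,g_q$ on $\mathbb S_n$. The functional $g_j$ will decide which solution enters the $j$th branch, and it can fail to decide when there is a tie. Define

$$J(\mathbf y)=\{j: g_j\text{ takes equal values at two distinct points of }K_{\mathbf y}\}.$$

We must also count ties inherited through successive limits. For $J\subseteq\{1,\dots,q\}$, set $T_0(\emptyset)=Y$ and $T_0(J)=\emptyset$ otherwise, and let

$$T_p(J)=\overline{\{\mathbf y:\ \mathbf y\in T_{p-1}(J')\text{ for some }J'\text{ with }J=J'\cup J(\mathbf y)\}}.$$

**Lemma 6:** If $|K_{\mathbf y}|=2$, then $|J(\mathbf y)|\le q-2$. If $\mathbf y\in T_p(J)$ is crowded and $p\le h$, then $|J|\le q-hr$.

*Proof:* The first claim follows from Lemma 2 ii) and (D), with $(g_j)$ as the parameter.

For the second, Lemma 5 gives $r\ge3$, so $e\ge r^2h$ and $h\ge k^2$. Induction on $p$, using (L), shows that each $\mathbf y\in T_p(J)$ has an admissible $\mathcal V$ and at most $p\binom r2$ unit-norm matrices in $\mathcal V\cap\ker\mathcal F$ such that every $g_j$, $j\in J$, vanishes on one of them. Indeed, each step appends the normalized differences of points of $K_{\mathbf y}$ and then takes limits.

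By Lemma 5 we may assume $\rho=\dim\mathcal V\ge3$. Pad the list of matrices to length $b=h\binom r2\le e$. By Lemma 2 iii), all such lists form a semialgebraic set of dimension at most

$$\max_{3\le\rho\le r}\{m-1-\rho e+b(\rho-2)\}=d-1-2e+b .$$

Each index in $J$ imposes a condition of codimension one on its own functional. Thus (D) gives $|J|\le d-1-2e+b$. Finally $b+hr+k^2\le r^2h\le e$, so $|J|+hr\le q$. ∎

**Lemma 7:** $K$ is a union of $q$ branches.

*Proof:* Call $i$ the *level* of the points of $Y_i=Y^i\setminus Y^{i+1}$, and let $\ell(\mathbf X)$ be the level of $\mathcal F(\mathbf X)$. By Lemma 4 there are at most $h$ levels.

*Step 1: tolerances.* Let $\gamma(\mathbf y)$ be the minimum of $1$ and the distances between distinct points of $K_{\mathbf y}$. For $\mathbf z\in Y_i$, put

$$\eta(\mathbf z)=\inf_{\mathbf y\in Y_i}\{\gamma(\mathbf y)+\|\mathbf z-\mathbf y\|\}.$$

Then $\eta\le\gamma$, and $\eta$ is 1-Lipschitz on $Y_i$. It is positive because $\mathbf z\notin Y^{i+1}$.

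For $\mathbf y\in Y_i$, choose $\delta(\mathbf y)>0$ so that the open ball $O_{\mathbf y}$ of this radius about $\mathbf y$ has the following properties.

- (a) $2\delta(\mathbf y)\le\min\{\eta(\mathbf y),\operatorname{dist}(\mathbf y,Y^{i+1})\}$.
- (b) Every $\mathbf X\in K$ with image in $O_{\mathbf y}$ is at distance less than $\eta(\mathbf y)/8$ from a point $\pi_{\mathbf y}(\mathbf X)\in K_{\mathbf y}$, which is necessarily unique.
- (c) For two such matrices and every $j$, $g_j(\mathbf X)\ge g_j(\mathbf X')$ implies $g_j(\pi_{\mathbf y}\mathbf X)\ge g_j(\pi_{\mathbf y}\mathbf X')$.
- (d) Every set $T_p(J)$ with $p\le h$ that meets $O_{\mathbf y}$ contains $\mathbf y$.

All small radii qualify, since $K$ is compact, $K_{\mathbf y}$ is finite, and the finitely many sets in (d) are closed. Taking half the supremum of the qualifying radii makes $\delta$ semialgebraic. For $\mathbf z\in Y_i$, define

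$$\epsilon(\mathbf z)=\frac1{4q}\sup_{\mathbf y\in Y_i}\{\delta(\mathbf y)-\|\mathbf z-\mathbf y\|\}.$$

This function is positive and $1/(4q)$-Lipschitz on $Y_i$.

*Step 2: the branches.* Say that $\mathbf X'$ *$j$-blocks* $\mathbf X$ if, with $\mathbf z'=\mathcal F(\mathbf X')$,

$$\|\mathcal F(\mathbf X)-\mathbf z'\|\le\epsilon(\mathbf z'),\qquad\|\mathbf X-\mathbf X'\|\ge\frac{\eta(\mathbf z')}2,\qquad(\ell,g_j)(\mathbf X')\ge(\ell,g_j)(\mathbf X). \tag{8}$$

The last comparison is lexicographic. Set $U_0=K$. Let $U_j$ consist of the members of $U_{j-1}$ that are $j$-blocked by a member of $U_{j-1}$, and put $A_j=U_{j-1}\setminus U_j$.

Each $A_j$ is a branch. Otherwise there are $\mathbf X,\mathbf X_\nu\in A_j$ such that $\mathbf X_\nu$ converges to a matrix different from $\mathbf X$ with the same image. Since the sets $Y^i$ are closed, $\ell(\mathbf X_\nu)\le\ell(\mathbf X)$ for large $\nu$. If $(\ell,g_j)(\mathbf X)\ge(\ell,g_j)(\mathbf X_\nu)$ and $\nu$ is large, then $\mathbf X$ blocks $\mathbf X_\nu$. If the comparison fails, the levels are equal, and continuity of $\eta$ and $\epsilon$ on that level shows that $\mathbf X_\nu$ blocks $\mathbf X$. Both cases contradict membership in $A_j$.

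It remains to show that $U_q$ is empty.

*Step 3: tracing an uncovered matrix backwards.* Suppose $\mathbf X_{q+1}\in U_q$. For $j=q,\dots,1$, let $\mathbf P_j$ maximize $(\ell,g_j)$ among $\mathbf X_{q+1},\dots,\mathbf X_{j+1}$. These matrices all lie in $U_j$, so we can choose $\mathbf X_j\in U_{j-1}$ that $j$-blocks $\mathbf P_j$.

Levels do not decrease along the sequence $\mathbf X_{q+1},\mathbf X_q,\dots,\mathbf X_1$. Divide the sequence into $s\le h$ maximal runs of constant level. If $\mathbf X_j$ is not the first member of its run, then $\mathbf P_j$ belongs to that run.

Consider the $p$th run, of level $i$. Let $\mathbf z$ be the image of its first member, and let $\epsilon_0=\epsilon(\mathbf z)$. By induction, the image of its $a$th subsequent member is within $2a\epsilon_0$ of $\mathbf z$. Indeed, (8) shows that this distance $x$ satisfies

$$x\le2(a-1)\epsilon_0+\epsilon_0+\frac{x}{4q},$$

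and $a\le q$. By the definition of $\epsilon$, there is $\mathbf y_p\in Y_i$ such that $O_{\mathbf y_p}$ contains the closed ball of radius $3q\epsilon_0$ about $\mathbf z$. Consequently $\pi=\pi_{\mathbf y_p}$ is defined on every member $\mathbf X_j$ of the run, and on the corresponding $\mathbf P_j$ when $j\le q$. By (a) and (8), $\|\mathbf X_j-\mathbf P_j\|\ge\eta(\mathbf y_p)/4$. Then (b) gives

$$\pi(\mathbf X_j)\neq\pi(\mathbf P_j). \tag{9}$$

Suppose that $\pi(\mathbf X_j)=\pi(\mathbf X_l)$ for an earlier member $\mathbf X_l$ of the run. We have $g_j(\mathbf X_j)\ge g_j(\mathbf P_j)\ge g_j(\mathbf X_l)$. By (c), $g_j$ takes equal values at the two points in (9), so $j\in J(\mathbf y_p)$.

Thus each member of a run either projects to a point not yet used in that run, or has its index in $J(\mathbf y_p)$. With $J_p=J(\mathbf y_1)\cup\dots\cup J(\mathbf y_p)$, we obtain

$$q+1\le\sum_{p=1}^s|K_{\mathbf y_p}|+|J_s|. \tag{10}$$

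*Step 4: counting the ties together.* We claim that $\mathbf y_p\in T_p(J_p)$. This is clear for $p=1$. For $p>1$, keep the notation $\mathbf z,\epsilon_0$ of the $p$th run. Its first member blocks a matrix $\mathbf P$ of the preceding run, and $\mathbf z$ has a higher level than $\mathbf y_{p-1}$. By (a),

$$\|\mathbf y_{p-1}-\mathcal F(\mathbf P)\|<\delta(\mathbf y_{p-1})\le\tfrac12\|\mathbf y_{p-1}-\mathbf z\|.$$

Since $\|\mathcal F(\mathbf P)-\mathbf z\|\le\epsilon_0$, it follows that $\|\mathbf y_{p-1}-\mathbf z\|\le2\epsilon_0$. Hence $\mathbf y_{p-1}\in O_{\mathbf y_p}$. Property (d) and induction give $\mathbf y_p\in T_{p-1}(J_{p-1})$, and the claim follows.

If $\mathbf y_s$ is crowded, Lemma 6 bounds the right side of (10) by $hr+(q-hr)=q$, a contradiction. If $s>1$, then $\mathbf y_s\in Y^1$, and (9) shows that $\mathbf y_s$ is crowded. The only remaining case is $s=1$ and $|K_{\mathbf y_1}|\le2$. The right side of (10) is then at most $2+(q-2)=q$, again a contradiction. Therefore $U_q=\emptyset$. ∎

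*Proof of Theorem 1:* Let $f_1,\dots,f_q$ be continuous on $\mathcal R_{n,k}$. Suppose that each member of $\mathcal R_{n,k}$ uniquely minimizes some $f_j$ among the members with the same image. For $\mathbf H\in W$, set $D_j(\mathbf H)=f_j(\mathbf H_+)-f_j(\mathbf H_-)$. The map

$$\mathbf H\mapsto\big(\mathcal F(\mathbf H),\ D_1(\mathbf H)-D_q(\mathbf H),\ \dots,\ D_{q-1}(\mathbf H)-D_q(\mathbf H)\big)\in\mathbb R^{m+q-1} \tag{11}$$

is continuous and odd. If $\mathcal F(\mathbf H)=0$, then $\mathbf H_+$ and $\mathbf H_-$ are distinct and have the same image. Both are recovered, so one $D_j(\mathbf H)$ is negative and another is positive. Hence (11) has no zero. When $n-k$ is a power of two, Lemma 1 gives $m+q-1\ge d_2$.

Now let $k=1$ and $N=\max\{m+q-2,n\}$. Compose (11) with the normalization of $\mathbf u\mathbf v^{\mathrm T}+\mathbf v\mathbf u^{\mathrm T}$. The result has no zero and is odd in each of $\mathbf u$ and $\mathbf v$. It therefore induces an axial map $\mathbb{RP}^{n-1}\times\mathbb{RP}^{n-1}\to\mathbb{RP}^N$. As $N>n-1$, this implies that $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^N$ [16].

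Davis [17] proved that $\mathbb{RP}^{2(b+\alpha(b)-1)}$ does not immerse in $\mathbb R^{4b-2\alpha(b)}$, where $\alpha(b)$ is the number of ones in the binary expansion of $b$. Taking $b=\lfloor n/2\rfloor-\lceil\log_2n\rceil$ for large $n$ gives $N\ge2n-O(\log n)$, which proves the second bound. ∎

*Proof of Theorem 2:* By Lemma 3, it suffices to cover $K$ by the stated number of branches. If $m\ge d_2$, then $K$ itself is a branch by Lemma 2 ii). Otherwise Lemma 7 proves a).

For b), order each $K_{\mathbf y}$ lexicographically, and let $\sigma_a(\mathbf y)$ be its $a$th point. These functions are semialgebraic. Triangulate $Y$ so that, on each open simplex, $|K_{\mathbf y}|$ is constant and all the $\sigma_a$ are continuous. For $0\le i\le d-1$ and $1\le a\le r$, let $A_{i,a}$ be the image under $\sigma_a$ of the open $i$-simplices on which it is defined. An open $i$-simplex is disjoint from the closure of every other one, so $A_{i,a}$ is a branch. These $dr$ sets cover $K$, and $r\le d$. ∎

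*Proof of Theorem 3:* Equation (5) follows from Theorems 1 and 2. If $m\ge3d/2$, then (2) has at most two solutions by Lemma 2. For $\mathbf H\in W\cap\ker\mathcal F$, a list that recovers one solution of each feasible instance must therefore recover $\mathbf H_+$ or $\mathbf H_-$. So the odd map $(\mathcal F,D_1,\dots,D_q)$ has no zero on $W$, and Lemma 1 gives $m+q\ge d_2$. ∎

## V. Examples

*Example 1:* The table evaluates Theorem 3 for generic specifications.

| $n$ | $k$ | $d$ | $m$ required in [1] | Range of $m$ covered here | $q(\mathcal F)$ |
|---|---|---|---|---|---|
| 17 | 1 | 17 | 34 | 26 to 33 | $34-m$ |
| 18 | 2 | 35 | 69 | 53 to 66 | $67-m$ |
| 1025 | 1 | 1025 | 2050 | 1282 to 2049 | $2050-m$ |
| 1026 | 2 | 2051 | 4101 | 2564 to 4098 | $4099-m$ |

*Example 2:* Let $n-k$ be a power of two and $m<d_2$. Suppose that $\ker\mathcal F$ contains a positive definite matrix $\mathbf Q$, as happens on a nonempty open set of maps. Then no finite list of linear objectives suffices.

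To see this, use Lemma 1 to find $\mathbf H\in W\cap\ker\mathcal F$, and write $\mathbf H=\mathbf U\mathbf V^{\mathrm T}+\mathbf V\mathbf U^{\mathrm T}$ with $\mathbf U,\mathbf V\in\mathbb R^{n\times k}$. The matrices $\mathbf X(t)=(\mathbf U+t\mathbf V)(\mathbf U+t\mathbf V)^{\mathrm T}$ satisfy $\mathbf X(t)-\mathbf X(-t)=2t\mathbf H$. A finite list would contain an objective $\langle\mathbf N,\cdot\rangle$ that recovers $\mathbf X(t_\nu)$ for a sequence $t_\nu\downarrow0$. This forces $\langle\mathbf N,\mathbf H\rangle<0$.

Adding $\mathbf Q$ gives strictly feasible points. Hence there are dual matrices $\mathbf S_\nu\succeq0$ in $\mathbf N+\operatorname{span}\{\mathbf M_i\}$ with $\mathbf S_\nu(\mathbf U+t_\nu\mathbf V)=0$. They are bounded, since $\langle\mathbf S_\nu,\mathbf Q\rangle=\langle\mathbf N,\mathbf Q\rangle$. A limit point $\mathbf S$ satisfies $\mathbf S\mathbf U=0$, so $\langle\mathbf N,\mathbf H\rangle=\langle\mathbf S,\mathbf H\rangle=0$, a contradiction.

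*Example 3:* The assumption $m>d$ cannot be removed from Theorem 2. Let $k=1$, $m=n$ and $\mathcal F(\mathbf X)=(X_{11},\dots,X_{nn})$. The all-ones vector has $2^{n-1}$ nonsingular solutions, and these persist under small perturbations of $\mathcal F$. Each program recovers at most one of them. Thus $q(\mathcal F)\ge2^{n-1}$ on an open set, whereas $n+1$ generic specifications require at most $n^2$ programs.

## VI. Conclusions

When $n-k$ is a power of two, $d<m\le d_2$, and (4) holds, recovering all PSD matrices of rank at most $k$ from $m$ generic specifications takes exactly $d_2+1-m$ convex programs. The lower bound applies to every design and to all continuous objectives. The upper bound holds without the assumption on $n-k$ and can be realized by SDPs.

Three questions remain open: the exact count for other values of $n$, the exact count when (4) fails, and whether specially designed specifications attain the same trade-off with programs of polynomial size.
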